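# Approximate confidence distribution computing at a positive tolerance: Coverage guarantees for Gaussian summaries

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Approximate confidence distribution computing (ACC) is justified by letting its tolerance tend to zero, yet it is run with a positive tolerance. We ask which confidence statements survive. Suppose that the summary is Gaussian with mean linear in the parameter and fixed covariance, and that the proposal is flat. We prove that equal-tailed ACC intervals for linear functions of the parameter are strictly conservative. This holds for every fixed tolerance, every norm and any number of summaries that identifies the parameter. The same is true of joint regions built by exponential tilting and calibrated with ordinary chi-squared quantiles. The proofs use Gaussian isoperimetry and Gromov's waist inequality. The choice of region matters, since in the same class of models highest-density regions can have coverage arbitrarily close to zero. Under a tail condition, the guarantees extend to asymptotically normal summaries with a tolerance of the order of their standard error. The surplus coverage then allows a proposal built from a large but fixed number of batches of the data, so that the acceptance rate does not vanish.

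**KEY WORDS:** Approximate Bayesian computing; Confidence distribution; Gaussian isoperimetry; Tolerance; Waist inequality.

## 1. Introduction

Approximate confidence distribution computing (ACC) was introduced by Thornton and Xie (2017) as a frequentist extension of approximate Bayesian computing (ABC). It requires a simulator indexed by $\theta\in\mathcal P\subset\mathbb R^p$, a summary $S\in\mathbb R^m$ with observed value $s_{\rm obs}$, and a proposal $r_n$ that may depend on the data. Two steps are repeated:

[Step 1] Draw $\theta^*$ from $r_n$ and simulate a summary $S^*$ at $\theta^*$;

[Step 2] Keep $\theta^*$ if $\|S^*-s_{\rm obs}\|\le\varepsilon$.

Quantiles of the retained draws $\theta_{\rm ACC}$ are reported as confidence limits. Thornton and Xie justify these limits as $\varepsilon\to0$. In a simulation with $\varepsilon>0$, they report coverage at or above the nominal level. Is that a theorem?

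It is tempting to answer that a tolerance adds noise to the draws and so can only widen the intervals. But when $m>p$, the tolerance also moves the centre of the output and changes its shape, in a way that depends on the data. For example, let
$$S=(\theta+\lambda A+B,\ A),\tag{1}$$
where $A$ and $B$ are independent standard normal variables and $\lambda$ is known. Use a flat proposal, the maximum norm and $\varepsilon=3$. As $\lambda\to\infty$, the scaled error $(\theta_{\rm ACC}-\theta_0)/\lambda$ becomes $A-A^*$, where $A^*$ is standard normal truncated to $[A-3,A+3]$. Table 1 follows from the formulas for this truncated law. All four intervals would be exact at zero tolerance, but two of them now undercover.

**Table 1:** Nominal 95% intervals in model (1), in the limit $\lambda\to\infty$.

| Interval | Covers $\theta_0$ when $\lvert A\rvert$ is below | Coverage |
|---|---|---|
| Highest density | 1.69 | 0.910 |
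| Mean $\pm$ 1.96 standard deviations | 1.84 | 0.935 |
| Equal-tailed | 2.04 | 0.958 |
| Exponential tilting (Section 1.1) | 2.05 | 0.960 |

### 1.1 Intervals and Regions from the ACC Output

Write $P^*$ and $E^*$ for probability and expectation over the simulation, given the data. For a scalar parameter of interest $\psi(\theta)$ with true value $\psi_0$, let
$$H(x)=P^*\{\psi(\theta_{\rm ACC})\le x\}.$$
This is an exact confidence distribution (CD) when $H(\psi_0)$ is uniform under repeated sampling (Xie and Singh, 2013). Valid intervals require less.

**Definition 1:** $H$ is a *conservative CD* if $P\{H(\psi_0)\le\alpha\}\le\alpha$ and $P\{H(\psi_0)\ge1-\alpha\}\le\alpha$ for every $\alpha\in(0,1/2)$.

For $\psi(\theta)\in\mathbb R^k$ we use the exponential tilting statistic (cf. Efron, 1981),
$$W(x)=-2\inf_{c\in\mathbb R^k}\log E^*\exp\big[c^T\{\psi(\theta_{\rm ACC})-x\}\big].$$
The *tilting region* is $\{x:W(x)<\chi^2_{k,1-\alpha}\}$. It is convex and affine equivariant, and it depends only on the law of the output. When that law is normal, it is the usual ellipsoid.

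### 1.2 ACC at a Positive Tolerance

We show that the last two rows of Table 1 illustrate a general rule. In every Gaussian location model with a flat proposal and linear $\psi$, the function $H$ is a conservative CD and the tilting region is a conservative confidence region. No correction is needed for the tolerance, the norm, the covariance or the dimension.

The inequalities are strict, which matters for the distinctive feature of ACC, its data-dependent proposal. A proposal that concentrates around an estimate narrows the output. Existing theory avoids this by requiring $r_n$ to concentrate more slowly than the likelihood of the summary. We show that, at a given level and positive tolerance, it can concentrate at the same rate, provided its width is a large enough multiple of the standard error.

### 1.3 Related Work

The closest results are those of Frazier et al. (2018, Theorem 2) and Li and Fearnhead (2018, Propositions 1 and 2), for summaries that are asymptotically normal at rate $a_n$. Coverage is nominal when $a_n\varepsilon_n\to0$ and tends to one when $a_n\varepsilon_n\to\infty$. In the intermediate regime, Frazier et al. observe that it is not nominal. Li and Fearnhead show that the limiting output is a convolution of the ideal posterior with a random law, and describe this as an overstatement of uncertainty. They also show that the centre of the output can become more variable when $m>p$. These two effects act on coverage in opposite directions, and Table 1 shows that either can prevail. To our knowledge, no coverage inequality was known for $m>p$ and a general norm.

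Thornton, Li and Xie (2022) treat data-dependent proposals that concentrate at a rate slower than $a_n$. They require either $a_n\varepsilon_n\to0$ or a regression adjustment. Regression adjustment, and the added noise of Fearnhead and Prangle (2012), restore calibration by changing the algorithm. We study the unmodified algorithm. In conformal prediction, a kernel centred at the observed point is known to be capable of destroying coverage (Guan, 2023).

Our two gradient bounds adapt ideas of Bakry and Ledoux (1996) and Bobkov and Götze (1999). The waist inequality is due to Gromov (2003), and versions for odd maps are studied by Akopyan, Hubard and Karasev (2019). We include a proof of the version we need, following the partition method as developed by Klartag (2017) and Akopyan and Karasev (2020). We claim no novelty for that lemma. The contribution here is its connection, and that of isoperimetry, to coverage.

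### 1.4 Notation and Outline

We allow Step 2 to keep $\theta^*$ with probability $K(S^*-s_{\rm obs})$. A kernel $K:\mathbb R^m\to[0,1]$ is *admissible* if it is even and log-concave, with bounded support and positive integral. The indicator of $\{\|u\|\le\varepsilon\}$ is admissible for every norm and every $\varepsilon>0$, and so is the Epanechnikov kernel. The kernel does not depend on the data. The output density is proportional to
$$r_n(\theta)\,E_\theta K(S^*-s_{\rm obs}).$$
We write $|\cdot|$ for the Euclidean norm and $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Section 2 establishes the guarantees. Section 3 shows how they fail for other regions and for non-Gaussian noise. Section 4 contains a discussion, and the proofs are in the Appendix.

## 2. Establishing Frequentist Guarantees at a Positive Tolerance

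We begin with the Gaussian location model
$$S=D\theta+Z,\qquad Z\sim N(0,\Sigma),\qquad\theta\in\mathbb R^p,\qquad r_n\propto1,\tag{2}$$
where $D$ is $m\times p$ of rank $p$ and $\Sigma$ is positive definite.

Consider first the elementary case $m=p=1$ with $D=1$. Here $\theta_{\rm ACC}=s_{\rm obs}-Z^*+U$, where $Z^*$ is a copy of $Z$ and $U$ is independent with density proportional to $K$. The equal-tailed interval is centred at $s_{\rm obs}$. By Anderson's (1955) inequality it contains the exact interval.

In general the ACC interval need not contain the exact one, so this comparison is unavailable. We instead regard $\Phi^{-1}\{H(\psi_0)\}$ as a function of the standardized observed noise. At zero tolerance this function is linear with slope one. At a positive tolerance it may be nonlinear, but it is odd and its gradient has length less than one. Gaussian isoperimetry then gives the first main result.

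**THEOREM 1:** *In model (2), let $K$ be admissible and let $\psi$ be a nonzero real linear function. For every $\theta_0$ and every $\alpha\in(0,1/2)$,*
$$P\{H(\psi_0)\le\alpha\}=P\{H(\psi_0)\ge1-\alpha\}<\alpha.$$
*Moreover, let $\psi_{(1)}\le\dots\le\psi_{(N)}$ be the ordered values of $\psi$ at $N$ independent retained draws. For $1\le j\le N/2$,*
$$P\{\psi_{(j)}\le\psi_0\le\psi_{(N+1-j)}\}\ge1-\frac{2j}{N+1}.$$

The second statement includes the Monte Carlo error. The first also implies that any interval of output probability $1-\alpha$, however it is chosen, has coverage above $1-2\alpha$.

### 2.1 Joint Confidence Regions

Isoperimetry bounds the measure of a neighbourhood of a set that divides the space in half. For a vector parameter, the corresponding set is where the output mean of $\psi$ equals $\psi_0$, and it is defined by $k$ equations. The waist inequality says that its neighbourhoods have at least the Gaussian measure of those of a linear subspace of codimension $k$. This yields the chi-squared law with $k$ degrees of freedom, whatever the values of $m$ and $p$.

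**THEOREM 2:** *In model (2), let $K$ be admissible and let $\psi(\theta)=C\theta$, where $C$ is $k\times p$ of rank $k$. For every $\theta_0$ and every $\alpha\in(0,1)$,*
$$P\{W(\psi_0)\ge\chi^2_{k,1-\alpha}\}<\alpha.$$

### 2.2 Estimation with an Asymptotically Normal Summary

Now let the model be general, with $\theta_0$ interior to $\mathcal P$. Let $a_n\to\infty$ and accept with probability $K\{a_n(S_n^*-s_{\rm obs})\}$, where $K$ is admissible. In Step 2 this means $\varepsilon_n=\varepsilon/a_n$. For some $\eta\in\mathbb R^m$, put $Z_n=a_n(S_n-\eta)$ and assume the following.

1. For each $h\in\mathbb R^p$, under $\theta_0+h/a_n$, the variable $Z_n$ converges in distribution to $N(Dh,\Sigma)$, with $D$ and $\Sigma$ as in (2).
2. For each $M$ there is an integrable function $g_M$ such that $P_{\theta_0+h/a_n}(|Z_n|\le M)\le g_M(h)$ for all $n$ and $h$ with $\theta_0+h/a_n\in\mathcal P$.
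3. The ratio $R_n(h)=r_n(\theta_0+h/a_n)/r_n(\theta_0)$ satisfies $\sup_hR_n(h)=O_p(1)$, and $R_n\to1$ in probability, uniformly on compact sets.

By Markov's inequality, Assumption 2 holds if $a_n\{S_n-\eta(\theta)\}$ has uniformly bounded moments of order $p+1$, for a function $\eta(\theta)$ with $|\eta(\theta)-\eta|\ge\delta|\theta-\theta_0|$ and some $\delta>0$. Assumption 3 holds for a bounded prior density that is continuous and positive at $\theta_0$, so ordinary ABC is included. The summary need not have a density.

**THEOREM 3:** *Suppose that Assumptions 1–3 hold. Let $\psi:\mathcal P\to\mathbb R^k$ be measurable and differentiable at $\theta_0$, with derivative of rank $k$. For every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}P\{W(\psi_0)\ge\chi^2_{k,1-\alpha}\}<\alpha.\tag{3}$$
*If $k=1$, then also*
$$\limsup_{n\to\infty}P\{H(\psi_0)\notin(\alpha/2,\,1-\alpha/2)\}<\alpha.\tag{4}$$

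### 2.3 Guidelines for Selecting $r_n$

Thornton and Xie build $r_n$ from estimates computed on batches of the data, with the number of batches growing as a power of $n$. Such a proposal becomes much wider than the standard error, so with $\varepsilon_n=O(n^{-1/2})$ its acceptance rate tends to zero. The strict inequalities in Theorem 3 allow the number of batches to stay fixed.

Take IID data, $a_n=\sqrt n$ and a $\sqrt n$-consistent estimator. Let $\hat\theta_1,\dots,\hat\theta_b$ be its values on $b$ disjoint batches of size $\lfloor n/b\rfloor$. For a bounded, positive, Lipschitz density $g$, set
$$r_n(\theta)=\frac1{b\,w^p}\sum_{i=1}^bg\Big(\frac{\theta-\hat\theta_i}{w}\Big),\qquad w=(b/n)^{1/2}.\tag{5}$$
Proposals outside $\mathcal P$ are rejected.

**Corollary 4:** *Suppose that Assumptions 1 and 2 hold, and fix $\psi$ and $\alpha$ as in Theorem 3. There is $b_0$ such that, for each fixed $b\ge b_0$, ACC with proposal (5) satisfies (3), and also (4) when $k=1$. Its acceptance probability is bounded away from zero in probability.*

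No importance weights or regression adjustment are used. The threshold $b_0$ depends on the problem, including $\theta_0$, $K$ and $\alpha$, and the proof does not give its value. In the scalar case, an explicit choice of proposal works at all levels simultaneously.

**Example 1:** Let $S\sim N(\theta,1)$ and accept when $|S^*-s_{\rm obs}|\le\varepsilon$. Take a Cauchy proposal, as Thornton and Xie do in their first example, with centre $s_{\rm obs}$ and scale $\tau$. Let $U$ be standard normal truncated to $[-\varepsilon,\varepsilon]$, with variance $v$. Then $H$ is a conservative CD whenever $\tau^2\ge2/v$.

Indeed, $y=\theta_{\rm ACC}-s_{\rm obs}$ has density proportional to $\phi(y)\ell(y^2)/(1+y^2/\tau^2)$, where $\ell(x)=E\cosh(\sqrt x\,U)$. The function $\ell$ is convex, with $\ell(0)=1$ and $\ell'(0)=v/2$. Hence $\ell(x)\le1+x\ell'(x)$, and
$$\ell'(x)(1+x/\tau^2)-\ell(x)/\tau^2\ge\ell'(x)-1/\tau^2\ge0.$$
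The ratio of the output density to $\phi$ is therefore nondecreasing in $|y|$, so each equal-tailed interval contains the exact one. For $\varepsilon=2$ one may take $\tau=1.61$, and about half of the simulations are accepted. At zero tolerance this proposal undercovers at every level.

## 3. Examples in Which Coverage Fails

### 3.1 Other Regions for a Gaussian Summary

Consider model (1) with $\theta\in\mathbb R^p$ and independent $A,B\sim N(0,I_p)$. With a flat proposal and the maximum norm, Theorems 1 and 2 apply. They do not extend to two other common summaries of the output.

**Proposition 5:** *(a) For every $\varepsilon>0$, $\alpha\in(0,1)$ and $\delta>0$, there are $p$ and $\lambda$ for which the highest-density region of output probability $1-\alpha$ has coverage below $\delta$.*

*(b) Let $p=1$. For the interval given by the output mean plus or minus $\Phi^{-1}(1-\alpha/2)$ standard deviations, the ratio of the error probability to $\alpha$ is unbounded over $\alpha$, $\varepsilon$ and $\lambda$.*

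### 3.2 A Non-Gaussian Location Model

Gaussianity cannot be weakened to log-concavity of the noise. Let $A_0,\dots,A_d$ be independent standard exponential variables, and put
$$S=(\theta+A_0+\dots+A_d,\ A_1,\dots,A_d).$$
With a flat proposal, ACC gives an exact CD for $\theta$ at zero tolerance.

**Proposition 6:** *Use the maximum norm and any sufficiently small fixed $\varepsilon>0$. Then $H(\theta_0)\to0$ in probability as $d\to\infty$. The coverage of each equal-tailed interval of fixed level therefore tends to zero.*

Here small biases accumulate across summaries, much as they do across observations in Dean et al. (2014).

## 4. Discussion

For Gaussian location summaries, a small tolerance serves to shorten the intervals, but it is not needed for their validity. This conclusion depends on how the output is reported. Equal-tailed intervals and tilting regions are protected, whereas highest-density regions and intervals based on a standard deviation are not. With asymptotically normal summaries, the surplus coverage can pay for some reuse of the data in the proposal.

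The model is assumed to be correctly specified, and the kernel is fixed before the data are seen. We have not treated a tolerance chosen as a quantile of the simulated distances. The results for joint regions concern the exact output law, so in practice they require enough draws to approximate $W$.

## Appendix

Call a law on $\mathbb R^d$ *strongly log-concave* if its density is $e^{-|x|^2/2}$ times a log-concave function. We use three standard facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence strong log-concavity is preserved by orthogonal projection. It is also preserved by translation, linear exponential tilting and conditioning on a convex body.

**(F2)** A strongly log-concave law is the image of $\gamma_d$ under a 1-Lipschitz map, which is nondecreasing when $d=1$ (Caffarelli, 2000).

**(F3)** If $\gamma_m(A)\ge1/2$, then $\gamma_m\{z:\operatorname{dist}(z,A)\le t\}\ge\Phi(t)$ for $t>0$ (Borell, 1975; Sudakov and Tsirel'son, 1978).

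**Common setup for Theorems 1 and 2.** Replacing $S$ by $\Sigma^{-1/2}S$ preserves admissibility, so we take $\Sigma=I$. Write $s_{\rm obs}=D\theta_0+z$. For a retained simulation with noise $Z^*$, put $Y=\theta_{\rm ACC}-\theta_0$ and $V=Z^*-z$. Their joint law is
$$\mu_z(dy,dv)\propto K(Dy+v)\,e^{-|v|^2/2-z^Tv}\,dy\,dv.\tag{6}$$
This law has four properties.

- Its density is positive near $(0,0)$, since $K$ is positive near the origin.
- All its exponential moments are finite, since $|y|\le\text{const}\,(1+|v|)$ on its support. We may therefore differentiate under the integral.
- $V$ is strongly log-concave, by (F1).
- $\mu_{-z}$ is the image of $\mu_z$ under $(y,v)\mapsto(-y,-v)$.

**Proof of Theorem 1.** Let $E=\{\psi(Y)\le0\}$ and $h(z)=\mu_z(E)\in(0,1)$, so that $H(\psi_0)=h(Z)$. Then
$$h(-z)=1-h(z),\qquad\nabla h(z)=-\operatorname{Cov}_z(1_E,V).$$
Fix a unit vector $e$, let $X=e^TV$, and choose $x$ with $\mu_z(X>x)=h(z)$. We have
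$$\operatorname{Cov}_z(1_{\{X>x\}},X)-\operatorname{Cov}_z(1_E,X)=E_z\big[(1_{\{X>x\}}-1_E)(X-x)\big]>0.$$
Indeed, the integrand is nonnegative, and the two events differ with positive probability: near the origin, $y$ can be on either side of $\psi(y)=0$ whatever the value of $v$.

By (F1) and (F2), we may represent $X$ as $T(\xi)$, where $\xi$ is standard normal and $T$ is nondecreasing and 1-Lipschitz. Almost surely, $\{X>x\}=\{\xi>u\}$ with $u=-\Phi^{-1}\{h(z)\}$. Since $\xi-T(\xi)$ is nondecreasing in $\xi$,
$$\operatorname{Cov}\{1_{\{\xi>u\}},T(\xi)\}\le\operatorname{Cov}(1_{\{\xi>u\}},\xi)=\phi(u).$$
As $e$ is arbitrary, $|\nabla h|<\phi\{\Phi^{-1}(h)\}$. Thus $F=\Phi^{-1}\circ h$ is odd and satisfies $|\nabla F|<1$ everywhere.

The closed set $A=\{F\ge0\}$ has Gaussian measure at least $1/2$. For $t>0$, its closed $t$-neighbourhood $A_t$ lies in the open set $\{F>-t\}$. By connectedness of $\mathbb R^m$, either both sets equal $\mathbb R^m$ or their difference is a nonempty open set. In both cases (F3) gives $\gamma_m(F>-t)>\Phi(t)$. Taking $t=-\Phi^{-1}(\alpha)$ and using symmetry proves the first assertion.

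For the second, let $\beta(u)=P\{\operatorname{Bin}(N,u)<j\}$. Given the data, the interval misses $\psi_0$ with probability $\beta(h)+\beta(1-h)$. Since $\beta'(u)$ is a negative multiple of $u^{j-1}(1-u)^{N-j}$, this probability is a nonincreasing function of $\min(h,1-h)$. By the first assertion, $\min\{h(Z),1-h(Z)\}$ is stochastically larger than a uniform variable on $(0,1/2)$. The error probability is therefore at most $2\int_0^1\beta(u)\,du=2j/(N+1)$. ∎

**LEMMA 1 (Waist inequality for odd maps):** *Let $1\le k\le m$, let $f:\mathbb R^m\to\mathbb R^k$ be continuous and odd, and put $\mathcal Z=f^{-1}(0)$. For $t>0$,*
$$\gamma_m\{z:\operatorname{dist}(z,\mathcal Z)\le t\}\ge P(\chi_k^2\le t^2).$$

**Proof.** If $k=m$, it suffices that $0\in\mathcal Z$. Suppose that $k<m$. Fix $R>0$ and $\delta\in(0,1)$, let $B_R$ be the centred ball of radius $R$, and put $t'=t+2m\delta$.

*Centres.* For a convex body $Q\subset B_R$, let $\gamma_Q$ be $\gamma_m$ conditioned on $Q$, and let $u_Q(x)=\gamma_Q\{z:|z-x|\le t'\}$. Define $c(Q)$ as the barycentre of the function $\{u_Q-(1-\delta)\max u_Q\}_+$. By (F1), $u_Q$ is log-concave, so
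$$u_Q\{c(Q)\}\ge(1-\delta)\max u_Q.\tag{7}$$
Also $c(-Q)=-c(Q)$, and $c(Q)$ depends continuously on $\gamma_Q$ in total variation.

*Partitions.* By compactness, choose $(k+1)$-dimensional subspaces $L_1,\dots,L_J$ with the following property. Every $(k+1)$-dimensional disc of radius $2\delta$ has, on some $L_j$, a projection containing a ball of radius $\delta$.

Choose a unit vector $e_0\in L_1$ and start from the half-ball $\{z\in B_R:e_0^Tz\ge0\}$. Bisect it repeatedly, in $J$ stages of $s$ rounds each. In each round of stage $j$, cut every current piece $Q_w$ into parts of equal Gaussian measure by a hyperplane with unit normal $e_w\in L_j$. Call the part towards which $e_w$ points $Q_{w+}$, and the other $Q_{w-}$.

The resulting binary tree has $M=2^{sJ}$ leaves. They depend continuously on the $M$ normals, including $e_0$, which range over $\mathcal X=(\mathbb S^k)^M$.

*Placing all centres in $\mathcal Z$.* Let $\Gamma_0$ be the sum of $f\{c(Q)\}$ over all leaves. For an internal node $w$, let $\Gamma_w$ be this sum over the leaves below $w+$ minus the sum over those below $w-$. This defines a continuous map $\Gamma:\mathcal X\to(\mathbb R^k)^M$. At a zero of $\Gamma$, every leaf has its centre in $\mathcal Z$.

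The automorphism group of the tree has order $2^{M-1}$. It acts on $\mathcal X$ by permuting the normals and negating those at nodes whose children it exchanges. This only relabels the partition. Negating all $M$ normals replaces each piece by its negative. Together these operations form a group $\mathcal G$ of order $2^M$. Since $f$ is odd, the components of $\Gamma$ transform by the same signed permutations as the normals.

The action on $\mathcal X$ is free. An element involving the global sign negates $e_0$. Any other nontrivial element fixes some node $w$ while exchanging its children, and so negates $e_w$. Equivariant maps are therefore sections of a vector bundle of rank $kM$ over the closed $kM$-dimensional manifold $\mathcal X/\mathcal G$.

Identify each $L_j$ with $\mathbb R^{k+1}$, and map each normal to its first $k$ coordinates. This map is equivariant and has $2^M$ transverse zeros, which form one orbit. The bundle thus has a section with exactly one transverse zero. The parity of the number of zeros is the same for all transverse sections, so no continuous section can be nowhere zero. Hence $\Gamma$ has a zero.

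Fix such a zero. The leaves and their negatives partition $B_R$, up to null sets, into convex bodies of equal measure with centres in $\mathcal Z$.

*Most pieces are thin.* During stage $j$, each starting piece is divided into $2^s$ parts whose projections on $L_j$ have disjoint interiors. At most $(R/\delta)^{k+1}$ of these projections contain a ball of radius $\delta$. So all but a fraction $J2^{-s}(R/\delta)^{k+1}$ of the leaves contain no $(k+1)$-dimensional disc of radius $2\delta$.

Let $Q$ be such a leaf. By John's theorem, $Q$ contains an ellipsoid whose $m$-fold dilation about its centre contains $Q$. At most $k$ semi-axes of this ellipsoid have length $2\delta$ or more. Thus $Q$ lies within $2m\delta$ of a $k$-dimensional affine subspace. By (F1) and (F2), the projection of $\gamma_Q$ on this subspace gives mass at least $P(\chi_k^2\le t^2)$ to some ball of radius $t$. Hence $\max u_Q\ge P(\chi_k^2\le t^2)$.

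Summing (7) over these leaves and their negatives gives
$$\gamma_m\{\operatorname{dist}(\cdot,\mathcal Z)\le t+2m\delta\}\ge\gamma_m(B_R)\{1-J2^{-s}(R/\delta)^{k+1}\}(1-\delta)P(\chi_k^2\le t^2).$$
Let $s\to\infty$, then $R\to\infty$, then $\delta\to0$. ∎

**Proof of Theorem 2.** Define
$$\Lambda(c,z)=\log\iint e^{c^TCy-z^Tv-|v|^2/2}K(Dy+v)\,dy\,dv.$$
This function is smooth, and its Hessian in $c$ is positive definite. It tends to infinity with $|c|$, because the origin is interior to the support of $CY$. It therefore has a unique minimizer $c(z)$, which is smooth by the implicit function theorem.

Put $I(z)=\Lambda(0,z)-\Lambda\{c(z),z\}$, so that $W(\psi_0)=2I(Z)$. The zero set $\mathcal Z$ of $I$ is the zero set of $f(z)=E_z(CY)$, which is continuous and odd.

Fix $z\notin\mathcal Z$. Write $\mu=\mu_z$, and let $\nu$ be the law proportional to $e^{c(z)^TCy}\mu$. Since $E_\nu(CY)=0$, the Kullback–Leibler divergence satisfies $\operatorname{KL}(\nu\|\mu)=I(z)$. Since $\nabla_c\Lambda$ vanishes at $c(z)$,
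$$\Delta:=\nabla I(z)=E_\nu V-E_\mu V.$$
Every linear tilt of the law of $V$ is strongly log-concave, so by (F1) and (F2) it has variance at most one in each direction. Integrating this bound on the second derivative of the cumulant generating function gives
$$\log E_\mu e^{\Delta^TV}\le\Delta^TE_\mu V+|\Delta|^2/2.$$
Let $\nu'$ be the law proportional to $e^{\Delta^Tv}\mu$. It differs from $\nu$, because $d\nu/d\mu$ is a nonconstant function of $y$ alone while $d\nu'/d\mu$ is a function of $v$ alone. Therefore
$$0<\operatorname{KL}(\nu\|\nu')=I(z)-\Delta^TE_\nu V+\log E_\mu e^{\Delta^TV}\le I(z)-|\Delta|^2/2.$$

It follows that the continuous function $G=\sqrt{2I}$ satisfies $|\nabla G|<1$ outside $\mathcal Z$. Following the segment from $z$ to a nearest point of $\mathcal Z$ gives $G(z)<\operatorname{dist}(z,\mathcal Z)$. For $t>0$, the closed $t$-neighbourhood of $\mathcal Z$ thus lies in the open set $\{G<t\}$. Lemma 1 and the connectedness argument used for Theorem 1 yield $\gamma_m(G<t)>P(\chi_k^2\le t^2)$. Take $t^2=\chi^2_{k,1-\alpha}$. ∎

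**Proof of Theorem 3.** Let $Z_n^*=a_n(S_n^*-\eta)$ and let $Z^*\sim N(0,\Sigma)$. Define
$$L_n(h,z)=E_{\theta_0+h/a_n}K(Z_n^*-z),\qquad L(h,z)=EK(Dh+Z^*-z),$$
with $L_n=0$ when $\theta_0+h/a_n\notin\mathcal P$. The kernel is bounded and almost everywhere continuous. If $z_n\to z$, Assumption 1 therefore gives $L_n(h,z_n)\to L(h,z)$ for each $h$. By Assumption 2 and the bounded support of $K$, the convergence also holds in $L^1(dh)$.

Assumptions 2 and 3, with the tightness of the observed $Z_n$, give
$$\int|R_n(h)-1|\,L_n(h,Z_n)\,dh\to0$$
in probability. The density $q_n$ of $a_n(\theta_{\rm ACC}-\theta_0)$ is proportional to $R_nL_n(\cdot,Z_n)$. By the extended continuous mapping theorem, it converges in distribution, as an element of $L^1$, to $q\propto L(\cdot,Z)$. This is the density of $Y$ in model (2). By Skorokhod's representation we may take the convergence to be almost sure.

Let $C$ be the derivative of $\psi$ at $\theta_0$. Then $\psi_n(h)=a_n\{\psi(\theta_0+h/a_n)-\psi_0\}$ tends to $Ch$ for each $h$. Write $H_n,W_n$ for the two statistics at the true value, and $H_\infty,W_\infty$ for their counterparts in (2). When $k=1$, dominated convergence gives $H_n\to H_\infty$. Hence (4) follows from Theorem 1.

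For (3), choose $c_n$ such that
$$\int e^{c_n^T\psi_n}q_n\le e^{-W_n/2}+1/n\le2.$$
From any subsequence, extract a further one along which $q_n\to q$ almost everywhere. Along it, $c_n$ is bounded. Otherwise we could assume that $|c_n|\to\infty$ and $c_n/|c_n|\to e$, and Fatou's lemma on $\{e^TCh>0\}$ would make the integrals diverge.

Passing to a limit point of $c_n$ and applying Fatou's lemma again gives $\liminf e^{-W_n/2}\ge e^{-W_\infty/2}$. Thus $\limsup W_n\le W_\infty$, and (3) follows from Theorem 2. In both cases the upper bound is an error probability in model (2), and does not depend on the sequence $r_n$. ∎

**Proof of Corollary 4.** Put $\xi_i=(\hat\theta_i-\theta_0)/w$. Then
$$R_n(h)=\frac{b^{-1}\sum_ig(h/\sqrt b-\xi_i)}{b^{-1}\sum_ig(-\xi_i)}.$$
Suppose first that $b=b_n\to\infty$ and $n/b_n\to\infty$. The $\xi_i$ are identically distributed and tight. By Markov's inequality, with arbitrarily high probability at least half of them lie in a sufficiently large fixed ball. The denominator is therefore bounded away from zero in probability. Since $g$ is bounded and Lipschitz, Assumption 3 holds. The limiting error is then at most some $\alpha'<\alpha$, the same for all such sequences.

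If the coverage assertion failed, there would be fixed values $b^{(j)}\uparrow\infty$, each with upper limiting error at least $\alpha$. Choose increasing $n_j\ge jb^{(j)}$ at which the error with $b^{(j)}$ batches exceeds $(\alpha+\alpha')/2$. Setting $b_n=b^{(j)}$ for $n_j\le n<n_{j+1}$ contradicts the preceding paragraph.

For fixed $b$, the acceptance probability is
$$b^{-1-p/2}\sum_i\int g(h/\sqrt b-\xi_i)L_n(h,Z_n)\,dh.$$
The $\xi_i$ are tight, $g$ is positive and continuous, and $\int_{|h|\le1}L_n(h,Z_n)\,dh$ converges in distribution to a strictly positive variable. This proves the last assertion. ∎

**Proof of Proposition 5.** Given the data, a retained draw satisfies
$$\theta_{\rm ACC}-\theta_0=\lambda(A-A^*)+B-B^*+U.$$
Here $A^*$, $B^*$ and $U$ are conditionally independent, $B^*$ is standard normal, and $U$ is uniform on $[-\varepsilon,\varepsilon]^p$. The coordinates $A_i^*$ are independent standard normal variables truncated to $[A_i-\varepsilon,A_i+\varepsilon]$.

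(a) Let $\pi_\lambda$ be the output probability of the set where the output density is at most its value at $\theta_0$. Coverage requires $\pi_\lambda\ge\alpha$, so its probability is at most $E\pi_\lambda/\alpha$.

As $\lambda\to\infty$, the density of $(\theta_{\rm ACC}-\theta_0)/\lambda$ converges to that of $A-A^*$, in $L^1$ and locally uniformly inside the cube. The limit is proportional to $e^{-|A-x|^2/2}$ on the cube, and its level sets there are null. Hence $\pi_\lambda\to P^*(|A^*|\ge|A|)$ and $E\pi_\lambda\to P(|A^*|\ge|A|)$.

The pairs $(A_i,A_i^*)$ are IID. By the law of large numbers, the last probability tends to zero as $p\to\infty$, provided that $E(A_1^*)^2<1$. The unconditional density of $A_1^*$ is $\phi(x)J(x)$, where
$$J(x)=\int_{x-\varepsilon}^{x+\varepsilon}\Big\{\int_{-\varepsilon}^{\varepsilon}e^{-u^2/2}\cosh(au)\,du\Big\}^{-1}da.$$
The outer integrand is even and strictly decreasing in $|a|$, so $J$ is even and strictly decreasing in $|x|$. For standard normal $\xi$, it follows that $E(A_1^*)^2-1=\operatorname{Cov}\{\xi^2,J(\xi)\}<0$.

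(b) As $\lambda\to\infty$, the distance from $\theta_0$ to the output mean, in standard deviations, tends to $|A-E^*A^*|/\operatorname{sd}^*(A^*)$. The half-normal law has mean below $1$ and standard deviation below $0.61$. Hence there is $\delta>0$ such that, for all large $\varepsilon$ and all $A\in[\varepsilon,\varepsilon+\delta]$, this limit exceeds $(\varepsilon-1)/0.62>1.5\varepsilon$.

Take $\alpha=2\Phi(-1.5\varepsilon)$. The lower limit of the error probability as $\lambda\to\infty$ is at least $\Phi(\varepsilon+\delta)-\Phi(\varepsilon)$. Its ratio to $\alpha$ diverges as $\varepsilon\to\infty$. ∎

**Proof of Proposition 6.** A retained draw satisfies
$$\theta_{\rm ACC}-\theta_0=U+A_0-A_0^*-\sum_{i=1}^d(A_i^*-A_i).$$
Here $U$ is uniform on $[-\varepsilon,\varepsilon]$ and $A_0^*$ is standard exponential. For $i\ge1$, the variable $A_i^*$ is exponential truncated to $[A_i-\varepsilon,A_i+\varepsilon]$. Unconditionally, the summands are IID and bounded.

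Given $A_i=a>\varepsilon$, the mean of $A_i^*-A_i$ is $-\varepsilon^2/3+O(\varepsilon^4)$. Given $A_i=a\le\varepsilon$, it is $(\varepsilon-a)/2+O(\varepsilon^2)$. Thus
$$E(A_i^*-A_i)=-\frac{\varepsilon^2}3+\frac{\varepsilon^2}4+O(\varepsilon^3),$$
which is negative for small $\varepsilon$. By the law of large numbers, $EH(\theta_0)=P(\theta_{\rm ACC}\le\theta_0)\to0$. ∎
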